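\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Order-Optimal Trade-off between Tracking and Estimation for Systems with Matched Time-varying Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, how accurately time-varying parameters can be estimated while a plant follows a reference model. The plant has a known controllable linear part and a matched uncertainty $W^T(t)\phi(x)$, where $\phi$ has $n_w\ge2$ linearly independent analytic components. The parameter is an unknown constant plus a perturbation of $C^s$ norm at most $\bar\delta$. The reference state is of class $C^s$, the input is bounded, the state is measured with error at most $\nu\ll\bar\delta$, and the ultimate tracking error may not exceed a small tolerance $\epsilon$. Estimation is assessed at times when the reference state keeps away from a proper analytic set. A finite recursion on the derivatives of $\phi$ produces a time scale $H\le1$. No deterministic causal controller can guarantee an ultimate estimation error below a constant times $\bar\delta H^s$, whatever excitation it generates. A design with multisine probing keeps all signals globally bounded and attains this bound whenever $H$ and $\nu/\epsilon$ are small. If $s$ exceeds a relative-degree index of the regressor, the optimal error for fixed $\epsilon$ and small noise is of order $\bar\delta^{1-\vartheta}\nu^{\vartheta}$, with an explicit exponent. For first-order plants, $\vartheta=\frac{s}{s+1}(1-\frac1s)^{n_w-1}$. Otherwise, and in particular for $s=1$, the error remains at least of order $\bar\delta$ however small the noise, even under persistence of excitation.
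\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} adaptive controller is usually asked to make a plant follow a reference and to learn the plant's parameters. For constant parameters the relation between these tasks is well understood. Tracking needs no excitation, while uniform parameter convergence of the classical update laws is governed by persistence of excitation (PE) \cite{narendra}.

For time-varying parameters, most of the progress concerns the first task. The congelation of variables \cite{chen} splits the parameter into a constant, which is adapted to, and a perturbation, which is dominated. Asymptotic tracking for smooth perturbations is obtained in \cite{patil}. Results on the second task typically give an ultimate bound for a particular estimator under an assumed excitation condition. Examples are local polynomial models \cite{na}, time-varying learning rates \cite{gaudio}, and the recent delay-based law \cite{yuan}, whose error under PE is proportional to the second derivative of the parameter.

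The starting point of this paper is the dual adaptation scheme of Goel and Basu Roy \cite{goel}. They consider matched time-varying uncertainty, ask for ultimate bounds on both the tracking error and the estimation error, and use initial excitation to learn the nominal parameter. Their formulation raises a question that the analysis of a single update law cannot answer: \emph{which pairs of ultimate bounds are achievable at all?} The two bounds compete, because information about a moving parameter has to be renewed by moving the state.

This competition is the theme of dual control \cite{feldbaum}. For constant parameters the probing can be allowed to vanish \cite{oveissi}. For slowly varying linear systems, limits on identification are derived in \cite{zames}. Fast probing is used to control rapidly varying linear plants in \cite{miller,simard}, and to expose a directional derivative of a measured output in \cite{combes}. The closest sharp result concerns one parameter with a constant regressor. The problem is then differentiation of a noisy signal, and the best error is of order $\nu^{s/(s+1)}$ for noise level $\nu$ and $s$ bounded parameter derivatives \cite{levant}. With several parameters a new obstruction appears, since the variation of one parameter can imitate the response of another to the probing. To the author's knowledge, matching upper and lower bounds have not been available in that case.

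The present paper provides such bounds for the plant of \cite{goel} with noisy state measurements and bounded inputs. It assumes a controllable linear part, an analytic regressor with independent components, and a reference state as smooth as the parameter. The estimation bounds apply away from the zeros of a generalized Wronskian, for small noise and small tracking tolerance. Under these restrictions, the contributions are as follows.
\begin{itemize}
\item A lower bound $\bar\delta H^s/C$ on the ultimate estimation error of every deterministic causal controller. Here $\bar\delta$ bounds the perturbation, and $H$ is computed by a finite recursion from the regressor, the noise level and the tolerance (Theorem \ref{th:lower}).
\item A design with global boundedness that attains this bound, up to a constant, when $H$ is small and the tolerance is large compared with the noise (Theorem \ref{th:upper}).
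\item A product formula for the optimal noise exponent, and the exact smoothness threshold above which the optimal error vanishes with the noise (Theorem \ref{th:exp}).
\end{itemize}

\section{Preliminaries}
The symbol $\norm{\cdot}$ stands for the Euclidean or Frobenius norm, $D_i=\partial/\partial x_i$, and $z_+=\max\{z,0\}$. Fix a real number $s\ge1$ and let $m=\lceil s\rceil-1$. For a function $f$ on an interval and $0<\ell\le1$, put
\begin{equation*}
\norm{f}_{(\ell)}=\sum_{l=0}^m\ell^l\sup\norm{f^{(l)}}
+\ell^s\sup_{t\ne t'}\frac{\norm{f^{(m)}(t)-f^{(m)}(t')}}{|t-t'|^{s-m}}.
\end{equation*}
Thus $\norm{f}_{(1)}$ is the $C^s$ norm. For integer $s$ it bounds the derivatives up to order $s$, the last one almost everywhere. Write $[f]=\norm{f}_{(1)}-\sup\norm{f}$, which is a seminorm. The norm $\norm{f}_{(\ell)}$ is nondecreasing in $\ell$, and
\begin{equation}
\norm{f}_{(1)}\le\ell^{-s}\norm{f}_{(\ell)},\quad
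\norm{fg}_{(\ell)}\le C\norm{f}_{(\ell)}\norm{g}_{(\ell)}.
\label{eq:alg}
\end{equation}
If $\norm{f}_{(\ell)}\le C$ and $\Theta$ has bounded derivatives of orders $0,\dots,m+1$ on a ball containing the range of $f$, then $\norm{\Theta(f)}_{(\ell)}\le C'$. These facts follow from the product and chain rules after rescaling time by $\ell$.

Throughout, $C$ denotes large and $\kappa$ small positive constants, which may change from line to line. They may depend on the known plant data, the reference, and the quantities $s,\overline W,M,\gamma$ introduced below. They never depend on $\nu,\bar\delta,\epsilon$, the initial state, or the unknown signals.

\section{System Description}
The plant and the reference model are those of \cite{goel}:
\begin{align}
\dot x(t)&=Ax(t)+B\big(u(t)+W^T(t)\phi(x(t))\big),\label{eq:plant}\\
\dot x_m(t)&=A_mx_m(t)+B_mr(t).
\end{align}
Here $x,x_m\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, the matrix $A_m$ is Hurwitz, and $r$ is bounded. The matrices and the regressor $\phi:\mathbb R^n\to\mathbb R^{n_w}$ are known, and $W(t)\in\mathbb R^{n_w\times n_u}$ is unknown. The controller receives
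\begin{equation}
y(t)=x(t)+\eta(t),\qquad\norm{\eta(t)}\le\nu,
\label{eq:noise}
\end{equation}
where $\eta$ is measurable and otherwise arbitrary.

\section{Control Objective and Assumptions}
Let $e=x-x_m$ and $\tilde W=\hat W-W$, where $\hat W$ is the estimate. The objective is to make the ultimate bound on $\tilde W$ as small as possible, subject to prescribed ultimate bounds on $e$ and $u$.

\begin{assumption}\label{as:1}
The pair $(A,B)$ is controllable, $B$ has full column rank, and $A_m=A+BK_x^T$, $B_m=BK_r^T$ for known $K_x,K_r$.
\end{assumption}

We work in controller canonical coordinates \cite{luenberger}. The state splits into $n_u$ chains of integrators. Let $w_i$ be the relative degree of $x_i$, so that $w_i$ decreases by one along each chain and equals $1$ at its end. The range of $B$ is spanned by the coordinate directions with $w_i=1$, and
\begin{equation}
\dot x_i=x_{i+1}\quad\text{whenever }w_i>1.
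\label{eq:chain}
\end{equation}
By Assumption \ref{as:1}, $x_m$ and $e$ satisfy \eqref{eq:chain} as well.

\begin{assumption}\label{as:2}
The parameter is $W(t)=W^*+\delta_W(t)$ with $W^*$ constant, $\norm{W^*}\le\overline W$ and $\norm{\delta_W}_{(1)}\le\bar\delta$. The numbers $s,\overline W,\bar\delta,\nu$ are known, $0<\nu<\bar\delta\le\overline W$, and $\nu\le1$.
\end{assumption}

The case $s=1$ corresponds to the parameter class of \cite{goel}. The variation need not be slow, because $\bar\delta$ need not be small.

\begin{assumption}\label{as:3}
The regressor is real analytic on $\mathbb R^n$, its $n_w\ge2$ components are linearly independent functions, and $\norm{x_m}_{(1)}<\infty$.
\end{assumption}

A \emph{scenario} is a triple $(x(0),W,\eta)$ obeying \eqref{eq:noise} and Assumption \ref{as:2}. A \emph{controller} is any deterministic causal map from $y$ to $(u,\hat W)$ for which, in every scenario, the closed loop has a unique solution on every interval $[0,T]$. Its memory, gains and complexity are unrestricted. Given $\epsilon\in(0,1]$ and $M>0$, a controller is \emph{admissible} if in every scenario
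\begin{equation}
\limsup_{t\to\infty}\norm{e(t)}\le\epsilon,\qquad
\limsup_{t\to\infty}\norm{u(t)}\le M.
\label{eq:adm}
\end{equation}

\section{Adaptive Controller Design}
\subsection{Time Scales}
For $0<h\le1$ define
\begin{equation}
d_i(h)=h^{w_i-1}\min\{h,\epsilon\},\quad
g_i(h)=\min\Big\{1,\frac{h}{d_i(h)^{1/s}}\Big\}.
\end{equation}
Then $d_i(h)\le h$, $g_i(h)\ge h^{1-1/s}\ge h$, and
\begin{equation}
1\le d_i(h')/d_i(h)\le(h'/h)^{w_i}\quad\text{for }h\le h'.
\label{eq:d}
\end{equation}

These functions have a simple meaning. Under \eqref{eq:adm}, the error $e_i$ can oscillate with period $h$ at an amplitude of about $d_i(h)$. A $C^s$ function of unit norm can imitate an oscillation of period $h$ and amplitude $h^s$. So if a quantity $W^T\psi(x)$ is known to accuracy $h^s$, shaking $x_i$ should reveal $W^TD_i\psi(x)$ to accuracy $g_i(h)^s$. The new quantity can then be treated in the same way on a slower time scale.

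The following recursion always takes the cheapest step that gives new information. Start from
\begin{equation}
\psi_1=\phi,\qquad h_1=(\nu/\bar\delta)^{1/(s+1)}.
\label{eq:h1}
\end{equation}
At step $k=2,\dots,n_w$, call a pair $(i,j)$ with $j<k$ \emph{eligible} if $\psi_1,\dots,\psi_{k-1},D_i\psi_j$ are linearly independent at some point of $\mathbb R^n$. Choose the eligible pair with the least $g_i(h_j)$, breaking ties lexicographically, and set
\begin{equation}
\psi_k=D_i\psi_j,\qquad h_k=g_i(h_j).
\label{eq:rec}
\end{equation}
Finally, put
\begin{equation}
H=h_{n_w},\qquad\Psi=[\psi_1\ \cdots\ \psi_{n_w}].
\end{equation}
The analytic function $\det\Psi$ is not identically zero. Where it is nonzero, let $\psi_k^*$ be the columns of $\Psi^{-T}$, so that $\psi_k^{*T}\psi_j$ is $1$ for $j=k$ and $0$ otherwise, and write
\begin{equation}
D_i\psi_j=\sum\nolimits_k\Gamma^i_{jk}\psi_k.
\end{equation}
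Only finitely many $\Psi$ can occur as $\nu,\bar\delta,\epsilon$ vary. Constants that depend on $\Psi$ are therefore uniform.

\begin{lemma}\label{lem:frame}
An eligible pair exists at every step, $h_1\le\dots\le h_{n_w}$, and $h_1^s\le h_1H^s$. Moreover,
\begin{equation}
\Gamma^i_{jk}\not\equiv0\ \Longrightarrow\ h_k^s\le\min\{H^s,\,h_j^s/d_i(h_j)\}.
\label{eq:struct}
\end{equation}
\end{lemma}
\begin{proof}
Suppose no pair is eligible at step $k$. Near a point where $\psi_1,\dots,\psi_{k-1}$ are independent, all their first derivatives lie in their span, so this span is locally constant. A nonzero constant vector is then orthogonal to $\phi$ on an open set, and hence everywhere. This contradicts Assumption \ref{as:3}.

A pair eligible at step $k+1$ either has $j=k$ or was eligible at step $k$. In both cases $g_i(h_j)\ge h_k$, so $h_{k+1}\ge h_k$. In particular $H^s\ge h_2^s\ge h_1^{s-1}$.

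Let $\Gamma^i_{jk}\not\equiv0$. If $k\le j$, then $h_k\le h_j\le g_i(h_j)$. If $k>j$, then $(i,j)$ was eligible at step $k$, and again $h_k\le g_i(h_j)$. This gives \eqref{eq:struct}.
\end{proof}

\begin{assumption}\label{as:4}
For a fixed $\gamma>0$, the set of times $\mathcal T=\{t:|\det\Psi(x_m(t))|\ge\gamma\}$ is unbounded.
\end{assumption}

\begin{remark}
Assumption \ref{as:4} is not an excitation condition. If $\det\Psi$ has no zeros, then $\mathcal T=[0,\infty)$ for small $\gamma$, even when $x_m\equiv0$.
\end{remark}

The quantity to be determined is the optimal ultimate bound
\begin{equation}
\mathcal E=\inf_{\substack{\text{admissible}\\\text{controllers}}}\ \sup_{\text{scenarios}}\ \limsup_{t\to\infty,\ t\in\mathcal T}\norm{\tilde W(t)}.
\end{equation}

\subsection{Probing Signal}
Let $\omega_1,\dots,\omega_n$ be the square roots of the first $n$ primes, which are rationally independent. If coordinate $i$ occupies position $l=0,1,\dots$ in its chain $\mathcal C\subset\{1,\dots,n\}$, set
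\begin{equation}
\Xi_i(\varphi)=\sum_{k\in\mathcal C}\omega_k^{\,l}\sin(\varphi_k+l\pi/2).
\end{equation}
This defines a map $\Xi$ from the $n$-torus to $\mathbb R^n$, and the curve $\tau\mapsto\Xi(\omega\tau)$ satisfies \eqref{eq:chain}.

Let $a\in(0,\frac12]$ be the constant fixed in Lemma \ref{lem:probe}. Put $\lambda_1=H$, and let $\lambda_{q+1}$ be the largest $h_j\le a^2\lambda_q$, as long as there is one. Every $h_j$ then has a \emph{companion} $\lambda_q$ with
\begin{equation}
h_j\le\lambda_q<a^{-2}h_j.
\label{eq:comp}
\end{equation}
The probing signal and the desired trajectory are
\begin{equation}
\Pi_i(t)=\sum_qa^qd_i(\lambda_q)\,\Xi_i(\omega t/\lambda_q),\quad x_d=x_m+\Pi.
\label{eq:probe}
\end{equation}
The signal $\Pi$ contains at most $nn_w$ frequencies. It satisfies \eqref{eq:chain}, because $d_i(h)=h\,d_{i+1}(h)$ when $w_i>1$.

\begin{lemma}\label{lem:probe}
There is an $a$, depending only on $s$ and the chains, such that $\norm{\Pi}\le\frac12\min\{H,\epsilon\}$, $\norm{\dot\Pi}\le1$, and the following holds. Let $\lambda=\lambda_q$, let $J$ be a compact interval of length at least $\lambda$, and let $c:J\to\mathbb R^{n_w}$ satisfy $\norm{c}_{(1)}\le L$. For $\psi\in\{\psi_1,\dots,\psi_{n_w}\}$ put
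\begin{equation*}
Z=\frac1\lambda\sup_I\Big|\int_Ic^T\psi(x_d)\,dt\Big|,
\end{equation*}
where $I$ ranges over the subintervals of $J$ of length at most $\lambda$. Then, everywhere on $J$,
\begin{equation}
|c^T\psi(x_d)|+\sum_id_i(\lambda)|c^TD_i\psi(x_d)|\le C(Z+L\lambda^s).
\label{eq:step}
\end{equation}
\end{lemma}
\begin{proof}
The bounds on $\Pi$ and $\dot\Pi$ hold for small $a$, since $d_i(\lambda_q)\le\min\{\lambda_q,\epsilon\}$.

\emph{Step 1: the waveform satisfies no polynomial equation.}
The Jacobian of $\Xi$ is block diagonal, with one block per chain. In the determinant of the block of $\mathcal C$, the Fourier coefficient of $\exp(\sqrt{-1}\sum_{k\in\mathcal C}\varphi_k)$ is a nonzero multiple of the Vandermonde determinant of the $\omega_k$, $k\in\mathcal C$. Hence the Jacobian is nonsingular somewhere, and the range of $\Xi$ has interior points.

Suppose a nonzero polynomial $\mathcal P(\tau,z)$ vanishes along $z=\Xi(\varphi+\omega\tau)$ for $\tau\in[0,1]$. By analyticity it does so for all $\tau$. Its leading coefficient in $\tau$, a nonzero polynomial in $z$, then tends to zero along the curve as $\tau\to\infty$. Every point of the torus is a limit point of $\varphi+\omega\tau$ by Kronecker's theorem. So this coefficient vanishes on the range of $\Xi$, which is impossible.

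Fix a norm on the polynomials of degree at most $m+(m+1)\max\{m,n\}$. Compactness of the unit sphere and of the torus gives, for $\zeta=0$ and every $\varphi$,
\begin{equation}
\norm{\mathcal P}\le C\max_{0\le\tau'\le1}\Big|\int_0^{\tau'}\mathcal P\big(\tau,\Xi(\varphi+\omega\tau)+\zeta(\tau)\big)d\tau\Big|.
\label{eq:nondeg}
\end{equation}
A perturbation with $\sup\norm{\zeta}\le\zeta_0\le1$ changes the integral by at most $C\zeta_0\norm{\mathcal P}$. Thus \eqref{eq:nondeg} holds for all such $\zeta$ if $\zeta_0$ is small. The number $\zeta_0$ does not depend on $a$.

\emph{Step 2: separation of scales.}
Fix $t_0\in J$ and an interval $[t_1,t_1+\lambda]\subset J$ containing it, and write $t=t_1+\lambda\tau$. Replace each term of \eqref{eq:probe} with index $q'<q$ by its Taylor polynomial of degree $n$ at $t_0$. By \eqref{eq:d} and $\lambda/\lambda_{q'}\le a^{2(q-q')}$, the error is at most
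\begin{equation*}
C_0a^{q'}d_i(\lambda_{q'})(\lambda/\lambda_{q'})^{n+1}\le C_0a^qd_i(\lambda)\,a^{q-q'},
\end{equation*}
where $C_0$ depends only on the waveform. Each term with $q'>q$ is itself at most $C_0a^qd_i(\lambda)a^{q'-q}$. Replace also $x_m$ by its Taylor polynomial of degree $m$ at $t_0$. With $S=a^q\operatorname{diag}(d_i(\lambda))$ we obtain
\begin{equation}
x_d(t)=\bar x(\tau)+S\big(\Xi(\varphi+\omega\tau)+\zeta(\tau)\big)+O(|t-t_0|^s).
\label{eq:blow}
\end{equation}
Here $\bar x$ is a polynomial of degree at most $\max\{m,n\}$, and $|\zeta_i|\le4C_0a$. Choose $a$ so small that $\norm{\zeta}\le\zeta_0$.

\emph{Step 3: conclusion.}
Let $c_0$ be the Taylor polynomial of $c$ of degree $m$ at $t_0$, and $\psi_0$ that of $\psi$ of degree $m+1$ at $x_d(t_0)$. Put
\begin{equation*}
\mathcal P(\tau,z)=c_0^T(t_1+\lambda\tau)\,\psi_0(\bar x(\tau)+Sz).
\end{equation*}
The trajectory $x_d$ is uniformly bounded and Lipschitz. By \eqref{eq:blow}, the integrand of \eqref{eq:nondeg} therefore differs from $c^T\psi(x_d)$ by at most $CL\lambda^s$. Hence $\norm{\mathcal P}\le C(Z+L\lambda^s)$. The point $(\tau,z)$ corresponding to $t_0$ lies in a fixed bounded set. At that point $\mathcal P=c^T\psi(x_d)$ and $\partial\mathcal P/\partial z_i=a^qd_i(\lambda)c^TD_i\psi(x_d)$. Since $q\le n_w$, \eqref{eq:step} follows.
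\end{proof}

\begin{remark}
Recovering a derivative from an injected ripple is the idea of virtual measurements \cite{combes}. Iterating an implication of the form ``small along a rough path, hence small derivatives'' is familiar from Norris' lemma and its deterministic version \cite{norris,hairer}. Here the roughness is placed at finitely many scales, chosen so that the iteration loses only constant factors.
\end{remark}

\subsection{Control Input}
Let $P>0$ solve $A_m^TP+PA_m=-I_n$, and put $G=(B^TPB)^{-1}B^TP$, so that $GB=I_{n_u}$. Since $\Pi$ satisfies \eqref{eq:chain}, we have $\dot\Pi=A_m\Pi+Bv$ with the bounded signal $v=G(\dot\Pi-A_m\Pi)$. Fix a locally Lipschitz function $\Lambda$ with
\begin{multline*}
\Lambda(y)\ge1+\norm{GA_m}\big(\norm{y}+\sup\norm{x_m}+2\big)\\
+\norm{K_x}+2\overline W\max_{\norm{z-y}\le1}\norm{\phi(z)}.
\end{multline*}
With $\hat\sigma=G(y-x_d)$, the input is
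\begin{equation}
u=K_x^Ty+K_r^Tr+v-\frac{2\Lambda(y)\,\hat\sigma}{\max\{\norm{\hat\sigma},\nu\}}.
\label{eq:u}
\end{equation}
The last term is the classical unit-vector control with a boundary layer \cite{ryan}.

\subsection{Parameter Estimator $\hat W(t)$}
For $t\ge H$ let $J=[t-H,t]$. The residual of a candidate path $V:J\to\mathbb R^{n_w\times n_u}$ is
\begin{multline}
\mathcal R_t(V)=\sup_{t',t''\in J}\Big\lVert G\big(y(t'')-y(t')\big)\\
-\int_{t'}^{t''}\big(GAy+u+V^T\phi(y)\big)d\tau\Big\rVert.
\end{multline}
Select, by any fixed rule,
\begin{equation}
V_t\in\arg\min\big\{\mathcal R_t(V):\sup\norm{V}\le2\overline W,\ [V]\le\bar\delta\big\},
\label{eq:est}
\end{equation}
and set $\hat W(t)=V_t(t)$. For $t<H$ set $\hat W(t)=0$. Problem \eqref{eq:est} is convex, and it has a minimizer by the Arzel\`a--Ascoli theorem.

\begin{remark}
The purpose of the design is to establish what is achievable, and no claim is made about its computational cost. The estimate is not fed back. The ultimate amplitude of \eqref{eq:u} is bounded independently of $\nu$, but its slope inside the boundary layer is of order $1/\nu$.
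\end{remark}

\section{Stability Analysis}
\subsection{Ultimate Boundedness of $e(t)$ and $\tilde W(t)$}
\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:1}--\ref{as:4} hold, and apply \eqref{eq:u} and \eqref{eq:est} to \eqref{eq:plant}. In every scenario all signals are bounded, and
\begin{equation*}
\limsup_{t\to\infty}\norm{e}\le\frac\epsilon2+C\nu,\qquad\limsup_{t\to\infty}\norm{u}\le M_0,
\end{equation*}
where $M_0$ does not depend on $\nu,\bar\delta,\epsilon,M$. Thus the controller is admissible if $M\ge M_0$ and $\nu\le\kappa\epsilon$. If $H\le\kappa$, then in every scenario
\begin{equation}
\limsup_{t\to\infty,\ t\in\mathcal T}\norm{\tilde W(t)}\le C\bar\delta H^s.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: tracking.}
The closed-loop vector field is locally Lipschitz in $x$ and measurable in $t$, so local solutions exist and are unique. Put $\tilde x=x-x_d$ and $\sigma=G\tilde x$. Then
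\begin{equation*}
\dot\sigma=GA_m\tilde x+K_x^T\eta+W^T\phi(x)-\frac{2\Lambda(y)\hat\sigma}{\max\{\norm{\hat\sigma},\nu\}}.
\end{equation*}
The first three terms have total norm at most $\Lambda(y)-1$. Suppose $\norm{\sigma}\ge(3\norm{G}+1)\nu$. Then $\norm{\hat\sigma}\ge\nu$ and $\norm{\hat\sigma-\sigma}\le\norm{\sigma}/3$, so $\sigma^T\hat\sigma\ge\frac12\norm{\sigma}\norm{\hat\sigma}$. It follows that $\frac{d}{dt}\norm{\sigma}\le-1$.

The vector $x_\perp=\tilde x-B\sigma$ satisfies $B^TPx_\perp=0$, and $\dot x_\perp-A_m\tilde x$ lies in the range of $B$. Therefore
\begin{equation*}
\frac{d}{dt}\big(x_\perp^TPx_\perp\big)=-\norm{x_\perp}^2+2x_\perp^TPA_mB\sigma.
\end{equation*}
Hence $\sigma$ and $x_\perp$ are bounded, the solution is global, and $\norm{\tilde x(t)}\le C\nu$ for all large $t$. The bounds on $e=\Pi+\tilde x$ and on $u$ follow.

\emph{Step 2: the fitted path.}
Let $t\in\mathcal T$ be so large that $\norm{\tilde x}\le C\nu$ on $J=[t-H,t]$. The true path is feasible in \eqref{eq:est}, and $\mathcal R_t(W)\le C\nu$ because $G\dot x=GAx+u+W^T\phi(x)$. So $\mathcal R_t(V_t)\le C\nu$ as well. Let $c$ be any column of $V_t-W$. Subtracting the two residuals and using $\norm{y-x_d}\le C\nu$ gives
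\begin{equation}
\Big|\int_Ic^T\phi(x_d)\,d\tau\Big|\le C\nu\quad\text{for all intervals }I\subset J.
\label{eq:int}
\end{equation}
Also $\norm{c}_{(1)}\le L:=\sup_J\norm{c}+2\bar\delta$.

\emph{Step 3: induction over the scales.}
Put $N_k=\sup_J|c^T\psi_k(x_d)|$. We claim that $N_k\le CLh_k^s$. Apply Lemma \ref{lem:probe} to $\psi_1$ at the companion of $h_1$. By \eqref{eq:int}, \eqref{eq:comp} and \eqref{eq:h1},
\begin{equation*}
N_1\le C(\nu/h_1+Lh_1^s)\le CLh_1^s.
\end{equation*}
Now let $\psi_k=D_i\psi_j$ as in \eqref{eq:rec}. Since $h_k\le H<1$, we have $h_k^s=h_j^s/d_i(h_j)$. Apply Lemma \ref{lem:probe} to $\psi_j$ at the companion of $h_j$, where $Z\le N_j$. This gives
\begin{equation*}
N_k\le C\,\frac{N_j+Lh_j^s}{d_i(h_j)}\le CLh_k^s,
\end{equation*}
and proves the claim.

On $J$ the trajectory $x_d$ stays within $CH$ of $x_m(t)$. For small $H$ we thus have $|\det\Psi(x_d)|\ge\gamma/2$ on $J$, and
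\begin{equation*}
\sup_J\norm{c}\le C\max_kN_k\le CH^s\big(\sup_J\norm{c}+2\bar\delta\big).
\end{equation*}
Once $CH^s\le\frac12$, this yields $\sup_J\norm{c}\le C\bar\delta H^s$.
\end{proof}

\subsection{Optimality of the Ultimate Bound}
The converse has to defeat every probing strategy. The next lemma finds, for an arbitrary trajectory, a parameter variation of size $H^s$ whose effect on the state is below the noise level. The variation is first built for a smoothed trajectory and is then corrected as the detail is restored, one dyadic scale at a time. Alternating smoothing with correction is a device that goes back to Nash \cite{nash}. The specific point here is that the $j$-th constraint is enforced only down to the scale $h_j$.

\begin{lemma}\label{lem:hide}
Let Assumptions \ref{as:1}--\ref{as:3} hold and let $R\ge1$. On $[t_*-1,t_*+1]$, let $e$ be Lipschitz and satisfy \eqref{eq:chain}, $\norm{e}\le R\epsilon$ and $\norm{\dot e}\le R$. Put $x=x_m+e$, and suppose $|\det\Psi(x(t_*))|\ge\gamma/2$. If $h_1\le\kappa$, there is a function $c:\mathbb R\to\mathbb R^{n_w}$, supported in $(t_*-1,t_*+1)$, such that
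\begin{gather}
\norm{c}_{(1)}\le C,\qquad\norm{c(t_*)}\ge H^s/C,\label{eq:h12}\\
\Big|\int_{t_*-1}^tc^T\phi(x)\,d\tau\Big|\le Ch_1^{s+1}\quad\text{for }|t-t_*|\le1.\label{eq:h3}
\end{gather}
Here $C$ and $\kappa$ may also depend on $R$.
\end{lemma}
\begin{proof}
Let $\beta\in(0,\frac13]$ be a small constant. Put $\ell_p=2^{-p}\beta H$ for $p\ge0$, and $I=[t_*-2\ell_0,t_*+2\ell_0]$. All norms are taken on $I$. The constants in Steps 1--3 do not depend on $\beta$.

\emph{Step 1: smoothed trajectories.}
Let $\mathcal K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,n$. Put $\mathcal K_\ell(t)=\mathcal K(t/\ell)/\ell$. Define $x^p=x_m+e^p$, where
\begin{equation*}
e_i^p=\begin{cases}
e_i,&w_i\ge s,\\
0,&w_i=1<s\text{ and }\ell_p>\epsilon,\\
\mathcal K_{\ell_p}*e_i,&\text{otherwise}.
\end{cases}
\end{equation*}
By \eqref{eq:chain}, $e_i^{(w_i-1)}$ is bounded by $R\epsilon$ and is $R$-Lipschitz. On any interval of length $4\ell$, Taylor's formula thus places $e_i$ within $Cd_i(\ell)$ of a polynomial of degree less than $n$. The kernel reproduces such polynomials, and each derivative of $\mathcal K_\ell$ costs a factor $C/\ell$. Also $\norm{e_i}_{(1)}\le C$ when $w_i\ge s$. Consequently
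\begin{gather*}
\norm{x^p}_{(\ell_p)}\le C,\qquad\sup\norm{x^p-x}\le C\ell_p,\\
b_{ip}:=\norm{x_i^p-x_i^{p-1}}_{(\ell_p)}\le Cd_i(\ell_p)\quad(p\ge1).
\end{gather*}
The last bound includes the passage from the second case to the third, where $\ell_p\le\epsilon<2\ell_p$ and $b_{ip}\le C\epsilon$.

For every $h\in(0,1]$ we obtain
\begin{align}
\sum\nolimits_{p:\,\ell_p\le h}b_{ip}&\le Cd_i(h),\label{eq:fine}\\
\sum\nolimits_{p:\,\ell_p>h}\ell_p^{-s}b_{ip}&\le Ch^{-s}d_i(h).\label{eq:coarse}
\end{align}
For \eqref{eq:fine}, note that $d_i(\ell/2)\le d_i(\ell)/2$ if $w_i>1$, while only terms with $\ell_p\le\min\{h,\epsilon\}$ contribute if $w_i=1$. For \eqref{eq:coarse}, the sum is dominated by a geometric series through \eqref{eq:d} if $w_i<s$, and it vanishes if $w_i\ge s$.

All values of the $x^p$ on $I$ lie within $C\beta$ of $x(t_*)$. For small $\beta$ they lie in a ball of fixed radius on which $|\det\Psi|\ge\gamma/4$. On this ball $\psi_k^*$ and $\Gamma^i_{jk}$ have uniformly bounded derivatives of each order.

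\emph{Step 2: the deformation.}
Take a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$, and start from
\begin{equation*}
c^0(t)=H^s\chi\big((t-t_*)/\ell_0\big)\,\psi_{n_w}^*(x^0(t)).
\end{equation*}
Then $\norm{c^0}_{(1)}\le C\beta^{-s}$ and $\norm{c^0(t_*)}\ge H^s/C$.

At stage $p\ge1$, put $X_\alpha=x^{p-1}+\alpha(x^p-x^{p-1})$ for $\alpha\in[0,1]$, and
\begin{equation*}
E_{jk}=\sum\nolimits_i(x_i^p-x_i^{p-1})\,\Gamma^i_{jk}(X_\alpha).
\end{equation*}
Thus $\partial_\alpha\psi_j(X_\alpha)=\sum_kE_{jk}\psi_k(X_\alpha)$. Starting from $c^{p-1}$ at $\alpha=0$, solve
\begin{equation}
\partial_\alpha c=-\sum_{j:\,h_j<\ell_p}(Ez)_j\,\psi_j^*(X_\alpha),\quad z=\Psi^T(X_\alpha)c,
\label{eq:flow}
\end{equation}
and call the result at $\alpha=1$ the function $c^p$. This is a linear differential equation in $C^s(I)$. It acts pointwise in $t$, so it preserves the support. By construction,
\begin{equation}
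\partial_\alpha z_j=\begin{cases}0,&h_j<\ell_p,\\(Ez)_j,&h_j\ge\ell_p.\end{cases}
\label{eq:z}
\end{equation}

\emph{Step 3: estimates.}
During stage $p$ let $\mu=\max_kh_k^{-s}\norm{z_k}_{(\ell_p)}$. By \eqref{eq:alg} and \eqref{eq:struct},
\begin{equation}
\norm{(Ez)_j}_{(\ell_p)}\le C\mu\sum_ib_{ip}\min\Big\{H^s,\frac{h_j^s}{d_i(h_j)}\Big\}.
\label{eq:key}
\end{equation}
By \eqref{eq:z} and Gronwall's inequality, stage $p$ multiplies $\mu$ by at most
\begin{equation*}
\exp\Big(C\sum_{j:\,h_j\ge\ell_p}\sum_i\frac{b_{ip}}{d_i(h_j)}\Big).
\end{equation*}
The product of these factors over all $p$ is bounded, by \eqref{eq:fine}. Passing from $\ell_p$ to $\ell_{p+1}$ does not increase $\mu$. Initially the only nonzero component of $z$ is $z_{n_w}=H^s\chi((t-t_*)/\ell_0)$. Hence $\mu\le C$ at all stages.

Insert this into \eqref{eq:key} and \eqref{eq:flow}. The second entry of the minimum together with \eqref{eq:coarse}, and the first entry together with \eqref{eq:fine}, give respectively
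\begin{gather*}
\sum_p\norm{c^p-c^{p-1}}_{(1)}\le C\sum_{i,j}\frac{h_j^s}{d_i(h_j)}\sum_{p:\,\ell_p>h_j}\frac{b_{ip}}{\ell_p^s}\le C,\\
\sum_p\sup\norm{c^p-c^{p-1}}\le CH^s\ell_0\le C\beta H^s.
\end{gather*}
Let $p_*$ be the least $p\ge0$ with $\ell_p\le h_1$, and put $\bar c=c^{p_*}$. Now fix $\beta$ small enough. The last two displays then show that $\bar c$ satisfies \eqref{eq:h12}.

For $p>p_*$ the sum in \eqref{eq:flow} is empty, so $c^p=\bar c$. Since $\mu\le C$ and $x^p\to x$, the function $F=\bar c^{\,T}\phi(x)$ satisfies
\begin{equation}
\sup|F|\le Ch_1^s.
\label{eq:F}
\end{equation}

\emph{Step 4: removing the local mean.}
Let $\ell=\ell_{p_*}$, so that $\beta h_1\le\ell\le h_1$. Extend $F$ by zero and define
\begin{equation*}
c=\bar c-(\mathcal K_\ell*F)\,\psi_1^*(x^{p_*}).
\end{equation*}
This function is supported in the interior of $I$. By \eqref{eq:F}, the correction has $(\ell)$-norm at most $Ch_1^s$. Its $C^s$ norm is therefore bounded, and its size is at most $Ch_1H^s$ by Lemma \ref{lem:frame}. So \eqref{eq:h12} persists for $h_1\le\kappa$.

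Finally, $\psi_1^{*T}(x^{p_*})\phi(x)=1+O(\ell)$, and hence
\begin{equation*}
c^T\phi(x)=F-\mathcal K_\ell*F+O(h_1^{s+1}).
\end{equation*}
If $\Phi$ is a primitive of $F$, then $\Phi-\mathcal K_\ell*\Phi$ is a primitive of $F-\mathcal K_\ell*F$, and it is bounded by $C\ell\sup|F|\le Ch_1^{s+1}$. This proves \eqref{eq:h3}.
\end{proof}

\begin{theorem}\label{th:lower}
Let Assumptions \ref{as:1}--\ref{as:4} hold, with $\nu/\bar\delta\le\kappa$ and $\epsilon\le\kappa$. For every admissible controller there is a scenario in which
\begin{equation}
\limsup_{t\to\infty,\ t\in\mathcal T}\norm{\tilde W(t)}\ge\bar\delta H^s/C.
\label{eq:lower}
\end{equation}
If in addition $M\ge M_0$, $\nu\le\kappa\epsilon$ and $H\le\kappa$, then
\begin{equation}
C^{-1}\bar\delta H^s\le\mathcal E\le C\bar\delta H^s.
\label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
Fix $x(0)$ and $W^*$. The scenario is built inductively, starting from $\delta_W=0$ and $\eta=0$. Suppose that in the current scenario both $\delta_W$ and $\eta$ vanish after some time $T$.

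By admissibility and Assumption \ref{as:4}, there is $t_*\in\mathcal T$ with $t_*>T+3$ such that $\norm{e}\le2\epsilon$ and $\norm{u}\le2M$ on $[t_*-1,t_*+1]$. Then $\norm{\dot e}\le C$ there, and $|\det\Psi(x(t_*))|\ge\gamma/2$ since $\epsilon$ is small. Let $c$ be given by Lemma \ref{lem:hide}. Form $W'$ by adding $\beta_1\bar\delta c$ to the first column of $W$, where $\beta_1$ is a small constant.

Let $x'$ solve \eqref{eq:plant} with the parameter $W'$, the same initial state and the same input signal $u$. Then $x'=x$ up to time $t_*-1$. By \eqref{eq:h3} and \eqref{eq:h1}, the integral of $(W'-W)^T\phi(x)$ is at most $C\beta_1\nu$. So, for $t\in[t_*-1,t_*]$ and as long as $\norm{x'-x}\le1$,
\begin{equation*}
\norm{x'(t)-x(t)}\le C\beta_1\nu+C\int_{t_*-1}^t\norm{x'-x}\,d\tau.
\end{equation*}
For small $\beta_1$, Gronwall's inequality gives $\norm{x'-x}<\nu$ on this whole interval. Let $\eta'=x-x'$ there and $\eta'=\eta$ elsewhere.

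The pairs $(W,\eta)$ and $(W',\eta')$ produce the same measurement on $[0,t_*]$ under the input $u$. By causality and uniqueness, the controller produces this same input and the same $\hat W(t_*)$ for both. For one of them, therefore,
\begin{equation*}
\norm{\tilde W(t_*)}\ge\tfrac12\beta_1\bar\delta\norm{c(t_*)}\ge\bar\delta H^s/C.
\end{equation*}
Keep that one, and repeat the construction with $T=t_*+1$.

The added perturbations have supports at mutual distance at least one. Any finite or infinite sum of them thus has $C^s$ norm at most $C\beta_1\bar\delta\le\bar\delta$. Every stage of the construction, and its limit, is therefore a scenario. Later stages do not alter the past, so the limit satisfies \eqref{eq:lower}. Theorem \ref{th:upper} now gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The lower bound applies to every admissible controller, including those based on composite, dual or data-driven adaptation. It also holds when the reference makes the regressor PE. Under the hypotheses of \eqref{eq:main}, a rich $C^s$ reference and a set point give the same order of error. When $H$ is not small, only the lower bound is claimed, and it says that the error is at least of the order of the perturbation itself.
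\end{remark}

\subsection{Performance Recovery in the Small-noise Limit}
For $\epsilon=1$ we have $g_i(h)=h^{(1-w_i/s)_+}$, so the choices made in \eqref{eq:rec} do not depend on $\nu$ or $\bar\delta$. Let $\psi_{n_w}=D_{i_1}\cdots D_{i_b}\phi$ be the last vector selected in this case, and define
\begin{equation}
\vartheta=\frac{s}{s+1}\prod_{l=1}^{b}\Big(1-\frac{w_{i_l}}{s}\Big)_+.
\label{eq:theta}
\end{equation}

A \emph{$j$-slice} is an affine subspace obtained by freezing all coordinates with $w_i>j$. Let $\rho$ be the least integer $j\ge0$ such that the components of $\phi$ are linearly independent functions on some $j$-slice. Assumption \ref{as:3} gives $1\le\rho\le\max_iw_i$.

\begin{theorem}\label{th:exp}
Let Assumptions \ref{as:1}--\ref{as:4} hold and let $M\ge M_0$. Then $\vartheta>0$ if and only if $s>\rho$. Moreover:
\begin{enumerate}
\item If $s>\rho$ and $(\nu/\bar\delta)^{\vartheta/s}\le\epsilon\le\kappa$, then
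\begin{equation}
C^{-1}\bar\delta^{\,1-\vartheta}\nu^{\vartheta}\le\mathcal E\le C\bar\delta^{\,1-\vartheta}\nu^{\vartheta}.
\end{equation}
\item If $s\le\rho$, $\nu/\bar\delta\le\kappa$ and $\epsilon\le\kappa$, then $\mathcal E\ge\bar\delta/C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $w_i<s$ means $w_i\le m$, and $s>\rho$ means $\rho\le m$.

Suppose $H<1$ for some $\epsilon$. Since $g_i\equiv1$ when $w_i\ge s$, every step of \eqref{eq:rec} used a direction with $w_i\le m$. Take a point where $\det\Psi\ne0$. A constant vector orthogonal to $\phi$ on the $m$-slice through this point is orthogonal to every $\psi_k$ there, and so is zero. Hence $\rho\le m$. It follows that $s\le\rho$ forces $H=1$ for every $\epsilon$. This gives $\vartheta=0$ and, by Theorem \ref{th:lower}, statement 2.

Conversely, suppose $\vartheta=0$, so that $H=1$ for $\epsilon=1$. Let $k$ be the first index with $h_k=1$. Every pair with $j<k$ and $w_i\le m$ has $g_i(h_j)<1$, so none of them was eligible at step $k$. On the open dense set where $\psi_1,\dots,\psi_{k-1}$ are independent, their span is therefore locally constant along $m$-slices. By analyticity, each $m$-slice meeting this set has a unit vector orthogonal to $\phi$ on the whole slice. By density and compactness of the unit sphere, so does every $m$-slice. Hence $\rho>m$, that is, $s\le\rho$.

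For statement 1, the recursion with $\epsilon=1$ ends with $H=(\nu/\bar\delta)^{\vartheta/s}$. If $\epsilon$ is at least this number, the recursion evaluates $g_i$ only at points $h\le\epsilon$, so it is unchanged. Moreover $H\le\epsilon$ and $\nu=\bar\delta h_1^{s+1}\le\overline W\epsilon^2$. For small $\epsilon$ all hypotheses of \eqref{eq:main} hold, and $\bar\delta H^s=\bar\delta^{1-\vartheta}\nu^\vartheta$.
\end{proof}

\begin{remark}
Since $\rho\ge1$, statement 2 always applies to $s=1$, the parameter class of \cite{goel}. Within the present assumptions, a residual estimation error of the order of the perturbation is therefore unavoidable for that class, however small the noise. If $B$ is square, then $\rho=1$, and any smoothness beyond Lipschitz removes this floor.
\end{remark}

\begin{remark}
For a first-order plant, $\psi_k=\phi^{(k-1)}$ and $\det\Psi$ is the Wronskian of $\phi$. Until it reaches $1$, the number $h_k^s$ evolves by $N\mapsto\max\{N^{1-1/s},N/\epsilon\}$. The first branch is active while $N\le\epsilon^s$ and the second afterwards. The whole trade-off is thus
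\begin{equation*}
H^s=\min\Big\{1,\ \max_{0\le j<n_w}\frac{(\nu/\bar\delta)^{\frac{s}{s+1}(1-\frac1s)^j}}{\epsilon^{\,n_w-1-j}}\Big\}.
\end{equation*}
In particular $\vartheta=\frac{s}{s+1}(1-\frac1s)^{n_w-1}$ for every regressor satisfying Assumption \ref{as:3}. The first factor is the exponent of numerical differentiation \cite{levant}, and each further time-varying parameter multiplies it by $1-1/s$. For $s=2$ and $\phi=(1,x,x^2)^T$, the optimal error scales as $\nu^{1/6}$.
\end{remark}

\begin{remark}
Consider a mechanical plant with $\dot x_1=x_2$, so that $w_1=2$ and $w_2=1$. For $s>\rho$, the recursion with $\epsilon=1$ gives the following values.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
$\phi^T$&$|\det\Psi|$&$\rho$&$\vartheta$\\\hline
$(\sin x_1,\,x_2)$&$|\sin x_1|$&$1$&$\frac{s-1}{s+1}$\\
$(1,\,\sin x_1,\,x_2)$&$|\cos x_1|$&$2$&$\frac{s-2}{s+1}$\\
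$(1,\,x_1,\,x_2,\,x_1x_2)$&$1$&$2$&$\frac{(s-1)(s-2)}{s(s+1)}$
\end{tabular}
\end{center}
Thus two bounded derivatives suffice to recover the gravity and friction coefficients of a pendulum, away from the vertical, as the noise vanishes. They no longer suffice once an unknown time-varying load torque is added.
\end{remark}

\section{Conclusion}
For matched time-varying uncertainty with an analytic regressor, bounded input and a $C^s$ reference state, the best ultimate estimation error compatible with a small tracking tolerance is of order $\bar\delta H^s$, provided $H$ and $\nu/\epsilon$ are small and the reference state keeps away from the zeros of $\det\Psi$. One recursion supplies both the frequencies of an order-optimal probing signal and the scales of a parameter variation that no controller can detect. It yields the noise exponent \eqref{eq:theta} and the threshold $s>\rho$. The optimal error at the zeros of $\det\Psi$, the best constants, and the case of unmatched uncertainty are not settled here.

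\end{document}
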